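# The Price of Repeated Model Reuse in Feature Incremental $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the attributes of a data set grow over time, model reuse discards the old attributes and keeps only a clustering of them. We ask what this costs when the same $n$ instances receive features in $T$ stages, and each instance is represented between stages only by one of $K$ centers. Retraining $k$-means at every stage has worst-case approximation ratio exactly $(2^T-1)^2$ when $k>T$. We prove that every reuse algorithm, even with unlimited computation, has ratio
$$\Omega\Big(\min\Big\{T,\ \frac{\log k}{\log(K/k)+\log\log k}\Big\}\Big).$$
We also give a randomized algorithm with ratio $O(\log K/\log(K/k))$, provided that $\log(K/k)$ exceeds a large constant times $T+\log\log n$. For fixed $\delta\in(0,1]$ and large $k$, the optimal ratio with $k^{1+\delta}$ centers is $\Theta(1/\delta)$. This holds for $1/\delta\le T\le\delta\log k$ and for $n$ between a polynomial and a stretched exponential of $k$.

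## I. Introduction

A monitoring system may follow the same subjects while new sensors are installed one after another. If storage or privacy rules prevent it from keeping the raw readings, it can keep a clustering instead. Each subject is then described by a cluster center, and the centers are extended when the next sensor arrives.

Zhang and Hou [1] proposed model reuse for feature incremental $k$-means and favored it for its balance of storage and accuracy. Their analysis gives upper bounds for one increment, with fresh instances in the second stage. We study the case in which the same instances pass through many increments. A mistake in an early label can then be inherited by every later model. This raises two questions. (i) Must the error of model reuse accumulate? (ii) How large must the stored model be to prevent this?

Earlier work covers two extremes. Ding et al. [2] and Curtin et al. [3] cluster each block of features separately and then cluster the product of the results. This gives a constant ratio, but uses $k^T$ labels. Reclustering to $k$ centers at every stage gives a bound exponential in $T$, as in the analysis of point streams by Guha et al. [4].

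Random projections [5], [6] can also be updated as features arrive, and $O(\log k)$ coordinates suffice for a constant ratio [6]. However, they store real numbers for each instance, and rounding them at every stage adds error. Streaming space bounds [7] hide logarithmic factors, whereas our question concerns the leading constant in a label of about $\log_2k$ bits. Ackerman and Dasgupta [8] showed that extra clusters help when instances, rather than features, arrive over time.

We make the following contributions.

- **A lower bound for all reuse algorithms.** For every constant $\rho$, a constant multiple of $\rho$ stages forces any $\rho$-approximate reuse algorithm to keep $k^{1+\Omega(1/\rho)}$ centers when $k$ is large. This holds even if each increment is a single feature.
- **A matching algorithm.** For every sufficiently large constant $\rho$ and large $k$, keeping $k^{1+O(1/\rho)}$ centers suffices. This holds for $O(\log k/\rho)$ stages and $\log n\le k^{O(1/\rho)}$.
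- **An exact baseline.** Plain retraining has worst-case ratio $(2^T-1)^2$ when $k>T$.

The algorithm hashes points with the Poisson representation of Li and El Gamal [9]. Our rank estimate is a variant of the Poisson matching lemma [10]. The exponent $1/\rho$ is familiar from Euclidean locality-sensitive hashing [11], and covering a ball by few hash cells appears in [12], [13]. The lower bound starts from noise on the Boolean cube, as do the hashing lower bounds in [14], [15]. Its new step shows that an algorithm with few labels cannot adapt its cells to a code that is revealed gradually.

Section II defines the problem, and Section III presents the algorithms. Section IV states the bounds, Section V concludes, and Section VI contains the proofs. The paper is theoretical and reports no experiments.

## II. Background

### A. Notations

There are $n$ instances and $T$ stages. Stage $t$ reveals a block $X_t\in\mathbb R^{n\times d_t}$ with rows $x_{i,t}$. We write $X_{\le t}=[X_1,\dots,X_t]$ and $X=X_{\le T}$, with rows $x_{i,\le t}$ and $x_i$. The data are fixed in advance and do not depend on the algorithm's random choices.

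Matrix norms are Frobenius norms, and $\log$ is the natural logarithm. The notation $A\lesssim B$ means that $A\le CB$ for an absolute constant $C$.

### B. $k$-Means and Model Reuse

For a partition $\pi$ of the instances, let $P_\pi$ be the orthogonal projection that replaces each row by the mean of its cluster. Put
$$\operatorname{cost}(\pi)=\|(I-P_\pi)X\|^2,\qquad \mathrm{OPT}=\min_{|\pi|\le k}\operatorname{cost}(\pi).$$

**Definition 1.** A *$K$-label reuse algorithm* starts with the same label $s_{i,0}$ for all instances. At stage $t$ it chooses a map $\varphi_t:[K]\times\mathbb R^{d_t}\to[K]$ and sets
$$s_{i,t}=\varphi_t(s_{i,t-1},x_{i,t}).$$
The map may depend on $X_{\le t}$ and on random bits, but not on later blocks. After stage $T$, the algorithm merges the labels into a partition $\hat\pi$ with at most $k$ clusters.

**Definition 2.** The *optimal ratio* $\rho^*(k,K,T,n)$ is the infimum of all $\rho\ge1$ with the following property. Some $K$-label reuse algorithm achieves $\operatorname{cost}(\hat\pi)\le\rho\,\mathrm{OPT}$ with probability at least $1/2$ on every data set with at most $n$ instances.

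Definition 1 requires that two instances with the same old label and the same new features stay together. It allows the choice of $\varphi_t$ to use all past data, which strengthens the lower bound. Our algorithms do not use this permission.

## III. Feature Incremental Clustering

Both algorithms keep one center for each label. Let $C_t$ be the matrix whose $i$th row is the center of instance $i$ after stage $t$, with $C_0$ empty. Each new center is the mean of the rows of $[C_{t-1},X_t]$ that receive its label. The algorithms differ in how they choose the labels.

### A. FIC-PR Algorithm

Plain Reuse (FIC-PR) takes $K=k$. At stage $t$ it computes an optimal $k$-means partition of $[C_{t-1},X_t]$, keeping equal rows together.

### B. FIC-HR Algorithm

Hashed Reuse (FIC-HR) chooses labels from a hierarchy of random partitions. When labels run short, it moves the instances in small cells to a coarser level.

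**The hash.** For $j\in\mathbb Z$ put $h_j=2^j$. For each pair $(t,j)$, draw an independent Poisson process of unit intensity on $\mathbb R^{d_t}\times(0,\infty)$. A vector $y$ orders the points $(z,s)$ of this process by increasing $s/p_y(z)$, where $p_y$ is the density of $\mathcal N(y,h_j^2I)$. Let $Z_{t,j}(y)$ be the $z$-coordinate of the first point. The *signature* of instance $i$ is
$$\sigma_{t,j}(i)=\big(Z_{t',l}(x_{i,t'})\big)_{t'\le t,\ l\ge j}.$$
A signature at level $j$ determines the signatures at all higher levels.

**Parameters.** With a large absolute constant $C_*$, set
$$b=\tfrac1{33}\log\frac Kk,\qquad \kappa=\max\{1,\sqrt{T/b}\},\qquad a_0=\frac{\sqrt b}{\kappa^2},$$
$$\Lambda=\lceil C_*\log(nT)\rceil,\qquad K_0=\lceil2ke^{32b}\rceil,\qquad K_1=(T^2\Lambda+T)K_0.$$
For $v>0$, let $f(v)$ be the least integer $j$ with $h_j\ge\sqrt{v/n}/a_0$.

**Initialization.** If $n\le K$, store the data exactly. Otherwise, store them exactly while they have at most $k$ distinct rows. At the first stage when this fails, treat all blocks seen so far as block 1. This leaves at most $T$ blocks, which is all that the analysis uses.

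Let $v>0$ be the optimal $k$-means cost of block 1, and put $f_0=f(v)$. Each instance has a *level*, initially $f_0$, and an *entry stage*, initially 1. Whenever its level is raised, its entry stage becomes the current stage.

**Stage $t$.** A *sweep with floor $f$* has two steps.

1. Raise every instance below level $f$ to level $f$.
2. For $j=f,f+1,\dots$, group the instances at level $j$ by entry stage and by $\sigma_{t,j}$. Keep the $K_1$ largest groups, and raise all other instances at this level to $j+1$.

Let $f_t$ be the least $f\ge f_{t-1}$ whose sweep leaves no instance above level $f+\Lambda$. Perform this sweep and use its kept groups as the new labels. There are at most $(\Lambda+1)K_1$ of them. Such an $f$ exists almost surely, since Lemma 1 and the Borel–Cantelli lemma show that all signatures agree at sufficiently high levels.

**Output.** Return an optimal $k$-means partition of $C_T$, keeping equal rows together.

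The old label determines the old signatures at every level that the instance can still reach. Hence the update has the form required by Definition 1. Only equalities between signatures are used, and a tree with $O(K)$ nodes records them. Besides the labels and centers, the algorithm therefore keeps only $O(K)$ integers between stages.

## IV. Approximation Bound Analysis

We begin with the baseline.

**Theorem 1 (FIC-PR).** *FIC-PR satisfies $\operatorname{cost}(\hat\pi)\le(2^T-1)^2\,\mathrm{OPT}$. If $k>T$, no smaller factor holds for all data sets.*

The proof is in Section VI-A.

**Theorem 2 (FIC-HR).** *There is an absolute constant $C$ such that the following holds. If $n\ge16$ and $\log(K/k)\ge C\log(T\log n)$, then FIC-HR uses at most $K$ labels. With probability at least $9/10$, it satisfies*
$$\operatorname{cost}(\hat\pi)\le C\,\frac{\log K}{\log(K/k)}\Big(1+\frac{T}{\log(K/k)}\Big)^3\,\mathrm{OPT}.$$

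The proof is in Section VI-B.

**Remark 1.** With $K=k(T\log n)^{O(1)}$, the ratio is already polynomial in $T$ and $\log k$. When $T\le\log(K/k)$, the bound is $O(\log K/\log(K/k))$ and does not grow with $T$.

**Theorem 3 (All reuse algorithms).** *There is an absolute constant $c>0$ such that the following holds. Let $K\ge k\ge16$, and put*
$$m=\min\Big\{T,\ \frac{\log k}{\log(K/k)+\log\log k}\Big\}.$$
*For every $K$-label reuse algorithm, there is a data set with at most $k^{\log_2(2+m)}$ instances on which*
$$\operatorname{cost}(\hat\pi)\ge c\,m\,\mathrm{OPT}$$
*with probability at least $9/10$. Every stage after the first adds one feature.*

The proof is in Section VI-F.

**Remark 2.** The proof also applies if the output may have $K$ clusters. It is unchanged when all instances are replicated equally, so the loss is not caused by a shortage of data. For $K=O(k)$ and $T\ge\log k$, the ratio is $\Omega(\log k/\log\log k)$.

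**Corollary 1 (The optimal trade-off).** *Fix $\delta\in(0,1]$, let $k$ be sufficiently large in terms of $\delta$, and put $K=\lceil k^{1+\delta}\rceil$. With $C$ from Theorem 2, suppose that*
$$1/\delta\le T\le\delta\log k,\qquad k^{\log_2(2+1/\delta)}\le n\le\exp\big(k^{\delta/(2C)}\big).$$
*Then $\rho^*(k,K,T,n)=\Theta(1/\delta)$, with absolute constants.*

Indeed, the hypothesis of Theorem 2 holds and $T\le\log(K/k)$. In Theorem 3 we have $1/(2\delta)\le m\le1/\delta$.

## V. Conclusion

One act of model reuse loses at most a factor of 9 with $k$ centers. A ratio bounded independently of the number of stages requires $k^{1+\Omega(1)}$ centers. In the range of Corollary 1, the excess exponent and the optimal ratio are inversely proportional, up to constants.

Outside that range, our bounds need not match. In particular, we do not know whether polynomially many centers give a constant ratio for arbitrarily large $T$. The lower bound does not cover methods that keep other information about individual instances or encode several instances jointly. We have not analyzed running time.

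## VI. Proofs

Throughout, $\pi^*$ is an optimal partition of $X$.

### A. Proof of Theorem 1

Put $e_t=\|X_{\le t}-C_t\|$ and $Y_t=[C_{t-1},X_t]$. Optimality at stage $t$ gives
$$\|Y_t-C_t\|\le\|(I-P_{\pi^*})Y_t\|\le\sqrt{\mathrm{OPT}}+e_{t-1}.$$
Thus $e_t\le2e_{t-1}+\sqrt{\mathrm{OPT}}$, and $\operatorname{cost}(\hat\pi)\le e_T^2\le(2^T-1)^2\mathrm{OPT}$.

For tightness, fix a small $\eta>0$ and put $w_t=(2-\eta)^t$. In the first block, place many instances at each of $0,w_1,\dots,w_T$, and at $k-T-1$ distant points. Place one additional instance at 1. At stage $t\ge2$, add a feature that is very large on the instances originally at $w_{t-1}$ and zero elsewhere.

If the multiplicities are large enough, every stage keeps the $k$ heavy points apart and joins the additional instance to the nearest one. By induction, this is $w_t$ at stage $t$. Joining it to 0 instead shows that the ratio is at least $(w_T-1)^2$. Let $\eta\to0$. ∎

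### B. Proof of Theorem 2

We may assume that $n>K$ and $\mathrm{OPT}>0$, since the algorithm is otherwise exact. Choose $C$ large in terms of $C_*$. Then
$$4\le b\le\log n,\qquad T\Lambda\le e^{b/6}.\tag{1}$$
The number of labels is at most $(\Lambda+1)K_1\le12(T\Lambda)^2ke^{32b}\le K$.

Let $c_i$ be the center of instance $i$ in $\pi^*$, with blocks $c_{i,t}$, and put $r_i=\|x_i-c_i\|$. Define
$$f^*=f(\mathrm{OPT}),\qquad J=f^*+\Lambda,\qquad H=\mathrm{OPT}/a_0^2.$$
Adding features cannot decrease the optimal cost, so $f_0\le f^*$.

Put $U_j=[n]$ for $j\le f^*$, and $U_j=\{i:r_i>a_0h_{j-1}\}$ for $j>f^*$. These sets are deterministic. Summing geometric series gives
$$\sum_{j\in\mathbb Z}h_j^2|U_j|\lesssim H.\tag{2}$$
Let $R_j$ be the random set of instances whose final level is at least $j$. We use three lemmas, proved in Sections VI-C to VI-E.

**Lemma 1.** *Consider one hash $Z$ of scale $h$ and two vectors $y,y'$. Put $a=\|y-y'\|/h$. Let $I$ be the rank, in the order of $y'$, of the point chosen by $y$. Then:*

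*(a) $\Pr[Z(y)=Z(y')]\le e^{-a^2/8}$.*

*(b) $I-1$ is Poisson conditionally on a random mean $\nu$. Moreover, $\mathbb EI\le e^{a^2+a}$, and $(\mathbb E\nu^3)^{1/3}\lesssim a$ if $a\le1$.*

**Lemma 2.** *With probability at least $0.98$, no level exceeds $J$ and*
$$\sum_jh_j^2|R_j\setminus U_j|\lesssim H/\Lambda.$$

**Lemma 3.** *With probability at least $0.95$, we have $\|X-C_T\|^2\lesssim(\log K+T)H$.*

*Proof of Theorem 2.* Since $\hat\pi$ is optimal for $C_T$,
$$\sqrt{\operatorname{cost}(\hat\pi)}\le\|X-C_T\|+\|(I-P_{\pi^*})C_T\|\le2\|X-C_T\|+\sqrt{\mathrm{OPT}}.$$
Apply Lemma 3. The result follows from $H=\kappa^4\,\mathrm{OPT}/b$ and $\log K+T\le(1+T/\log(K/k))\log K$. ∎

### C. Proof of Lemma 1

The map $(z,s)\mapsto(z,s/p_y(z))$ produces a Poisson process of intensity $p_y(z)\,dz\,ds$. Hence $Z(y)$ has density $p_y$. The minimum value $\tau$ of $s/p_y(z)$ is an independent exponential variable of mean one. For any coupling with these marginals,
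$$\Pr[Z(y)=Z(y')]\le\int\min(p_y,p_{y'})=\Pr[|G|\ge a/2]\le e^{-a^2/8},$$
where $G$ is standard normal. This proves (a).

Condition on $Z(y)=z$ and on $\tau$, and put $\ell=p_y(z)/p_{y'}(z)$. The remaining points form a Poisson process of unit intensity on $\{(z',s'):s'>\tau p_y(z')\}$. Such a point precedes the chosen one in the order of $y'$ exactly when $s'<\tau\ell p_{y'}(z')$. So $I-1$ is Poisson with mean
$$\nu=\tau\int(\ell p_{y'}-p_y)_+\le\tau\big[(\ell-1)_+ +a/2\big].$$
Here $a/2$ bounds the total variation distance between the two Gaussians.

The variable $\log\ell$ has the law of $a^2/2+aG$. Therefore $\mathbb E\ell=e^{a^2}$ and $\mathbb E(1-\ell)_+\le\mathbb E(-aG)_+\le a/2$. It follows that
$$\mathbb EI\le e^{a^2}+a\le e^{a^2+a}.$$
For $a\le1$, we have $|e^{a^2/2+aG}-1|\le a(1+|G|)e^{1+|G|}$. This gives the third moment bound. ∎

### D. Proof of Lemma 2

For instance $i$, let $I_{t,l}$ be the rank of $Z_{t,l}(x_{i,t})$ in the order of $c_{i,t}$. These ranks are independent across $(t,l)$. Given the Poisson processes, the center $c_i$ and the vector $\mathbf I=(I_{t,l})_{t\le T,\,l\ge j}$ determine $\sigma_{T,j}(i)$.

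Put $a_{t,l}=\|x_{i,t}-c_{i,t}\|/h_l$ and $a=r_i/h_j$. Then
$$\sum_ta_{t,l}^2=4^{j-l}a^2,\qquad\sum_ta_{t,l}\le2^{j-l}\sqrt T\,a.\tag{3}$$

**Step 1: the top level.** Let $\mathcal E$ be the event that all ranks of all instances equal one at every level $l\ge J$. Lemma 1 gives $\Pr[I_{t,l}>1]\lesssim a_{t,l}$. Hence
$$\Pr[\mathcal E^c]\lesssim\frac{\sqrt T\sum_ir_i}{h_J}\le n\sqrt T\,a_02^{-\Lambda}.$$
Since $a_0^2\le b\le\log n$, this probability is at most $0.01$ when $C_*$ is large.

On $\mathcal E$, any sweep has at most $Tk\le K_1$ groups at level $J$, so it raises no instance from that level. By induction, the floor $f^*$ is admissible at every stage. Thus $f_t\le f^*$ for all $t$, and no level exceeds $J$.

**Step 2: short lists of signatures.** Fix $f^*\le j<J$. For rank vectors with finitely many entries above one, define
$$w(\mathbf I)=\prod_{(t,l):\,I_{t,l}\ge2}\kappa\,2^{(l-j)/2}I_{t,l},\qquad S(\mathbf I)=\sum_{t,l}(I_{t,l}-1).$$
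We have
$$\sum_{\mathbf I}w(\mathbf I)^{-2}\le\prod_{t,l}\big(1+\kappa^{-2}2^{j-l}\big)\le e^{2T/\kappa^2}\le e^{2b}.$$
So at most $e^{32b}$ vectors satisfy $w\le e^{15b}$. At most $(1+T\Lambda)^2$ vectors compatible with $\mathcal E$ satisfy $S\le2$.

Let $B_j$ be the set of instances outside $U_{j+1}$ for which $w>e^{15b}$ and $S\ge3$. Put $D_j=U_{j+1}\cup B_j$. On $\mathcal E$, the instances outside $D_j$ have at most $K_0$ distinct signatures $\sigma_{T,j}$. The same bound holds for every $\sigma_{t,j}$.

**Step 3: the sets $B_j$ are small.** Let $i\notin U_{j+1}$, so that $a\le a_0$. The factor of $w$ at $(t,l)$ is at most $1+2\kappa2^{(l-j)/2}(I_{t,l}-1)$. Use Lemma 1, independence, (3), and the inequality $1+\lambda(v-1)\le v^\lambda$ for $\lambda,v\ge1$. They give
$$\mathbb Ew\le\exp\Big(2\kappa\sum_{t,l}2^{(l-j)/2}(a_{t,l}^2+a_{t,l})\Big)\le e^{7\kappa(a^2+\sqrt Ta)}\le e^{14b}.$$

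Conditionally on the means $\nu_{t,l}$, the sum $S$ is Poisson with mean $\sum\nu_{t,l}$. For $a\le1$, Minkowski's inequality gives
$$\Pr[S\ge3]\le\tfrac16\,\mathbb E\Big(\sum_{t,l}\nu_{t,l}\Big)^3\lesssim(\sqrt Ta)^3.$$
The last bound on the probability is trivial for $a>1$. Consequently,
$$\Pr[i\in B_j]\lesssim\min\{e^{-b},(\sqrt Ta)^3\}.$$

An instance with $r_i=0$ never belongs to $B_j$. For the others, $h_j^2=r_i^2/a^2$, and $a$ runs through a geometric sequence as $j$ varies. Splitting the sum at $a=e^{-b/3}/\sqrt T$ and using (1) gives
$$\mathbb E\sum_jh_j^2|B_j|\lesssim Te^{-b/3}\,\mathrm{OPT}\lesssim\frac{\mathrm{OPT}}{b\Lambda}\le\frac H\Lambda.\tag{4}$$

**Step 4: few other instances are raised.** Work on $\mathcal E$. Since no floor exceeds $f^*$, every member of $R_{j+1}$ was raised from level $j$ in step 2 of a sweep.

At any stage, at most $TK_0$ groups at level $j$ contain an instance outside $D_j$. If some group is raised, at least $T^2\Lambda K_0$ kept groups therefore lie inside $D_j$. Every raised group then has at most $|D_j|/(T^2\Lambda K_0)$ members. Over all stages, at most $|D_j|/\Lambda$ instances outside $D_j$ are raised from level $j$. Hence
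$$|R_{j+1}\setminus U_{j+1}|\le|B_j|+|D_j|/\Lambda\le2|B_j|+|U_{j+1}|/\Lambda.$$
The lemma follows from (2), (4) and Markov's inequality. ∎

### E. Proof of Lemma 3

For a set $A$ of instances, let $\mathrm{SS}_t(A)$ and $\mathrm{SS}_{\le t}(A)$ be the sums of squared distances to its mean in $X_t$ and in $X_{\le t}$. Call a group kept at stage $t$ *new* if its entry stage is $t$, and *continuing* otherwise.

A continuing group $A$ lies inside one group of the previous stage. The old coordinates of its center do not change, so its squared error increases by $\mathrm{SS}_t(A)$.

For a new group $A$, the squared error equals $\mathrm{SS}_{\le t}(A)+|A|\,\|\bar e\|^2$. Here $\bar e$ is the mean of its members' previous error vectors. The second term is at most their previous squared error. Therefore
$$\|X-C_T\|^2\le\sum_t\sum_{A\text{ new}}\mathrm{SS}_{\le t}(A)+\sum_t\sum_{A\text{ continuing}}\mathrm{SS}_t(A).\tag{5}$$

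**A bound for one group.** Fix a level $j$ and a collection of blocks. Let $y_i$ be the part of $x_i$ in those blocks. Write $i\sim i'$ if the level-$j$ hashes of the two instances agree in all these blocks. For a nonempty set $V$, put
$$W(i,V)=\frac1{|V|}\sum_{i'\in V}\mathbf 1[i\sim i']\exp\frac{\|y_i-y_{i'}\|^2}{8h_j^2}.$$
If $V$ is independent of these hashes, Lemma 1(a) gives $\mathbb EW(i,V)\le1$.

Suppose that $A\subseteq V$ and that all members of $A$ are equivalent. For $i\in A$, Jensen's inequality gives
$$\frac1{|A|}\sum_{i'\in A}\frac{\|y_i-y_{i'}\|^2}{8h_j^2}\le\log\frac{|V|}{|A|}+\log W(i,V).$$
The sum of squares of $A$ in these blocks is $\frac1{2|A|}\sum_{i,i'\in A}\|y_i-y_{i'}\|^2$. Thus
$$\mathrm{SS}(A)\le4h_j^2\sum_{i\in A}\Big[\log\frac{|V|}{|A|}+\log\big(1+W(i,V)\big)\Big].\tag{6}$$

Let $\mathcal E'$ be the event of Lemma 2. On this event, (2) gives $\sum_jh_j^2|R_j|\le C'H$ for an absolute constant $C'$.

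**New groups.** By Lemma 1(a), the following holds except with probability $n^2T\Lambda e^{-\Lambda/8}\le0.01$. For all $t$ and all $f^*<j\le J$, any two instances with equal $\sigma_{t,j}$ have squared distance at most $\Lambda h_j^2$ in $X_{\le t}$.

Assume this and $\mathcal E'$. Separate the pairs inside $U_j$ from the other pairs, recalling that $U_j=[n]$ for $j\le f^*$. Every new group at level $j$ satisfies
$$\mathrm{SS}_{\le t}(A)\le\mathrm{SS}_{\le t}(A\cap U_j)+\Lambda h_j^2|A\setminus U_j|.$$
An instance enters each level at most once. So the new groups at level $j$, over all stages, are disjoint subsets of $R_j$. By Lemma 2, the last terms sum to $O(H)$.

Apply (6) to each nonempty $A\cap U_j$, with $V=U_j$ and blocks $1,\dots,t$. Denote the corresponding variable by $W_{t,j}(i)$. There are at most $TK_1$ new groups at level $j$. The entropy bound for a partition of $U_j$ gives
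$$\sum_A|A\cap U_j|\log\frac{|U_j|}{|A\cap U_j|}\le|U_j|\log(TK_1+1)\lesssim|U_j|\log K.$$
The terms involving $W$ sum to at most
$$4\sum_jh_j^2\sum_{i\in U_j}\log\Big(1+\sum_tW_{t,j}(i)\Big).$$
The sets $U_j$ are deterministic, so this quantity has expectation $O(H\log(1+T))$. After excluding another event of probability $0.01$, the first sum in (5) is $O((\log K+T)H)$.

**Continuing groups.** Apply (6) to block $t$, taking $V$ to be the previous group that contains $A$. Let $M_j\le|R_j|$ be the number of instances ever kept at level $j$. For such an instance, let $A_j(i)$ be its last kept group at that level.

The terms $\log(|V|/|A|)$ of instance $i$ at level $j$ telescope to at most $\log(M_j/|A_j(i)|)$. At most $TK_1$ groups are ever kept at this level, so $\sum_i1/|A_j(i)|\le TK_1$. Jensen's inequality yields
$$\sum_i\log\frac{M_j}{|A_j(i)|}\le M_j\log(TK_1).$$
On $\mathcal E'$, these terms contribute $O(H\log K)$.

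It remains to bound the terms involving $W$. For $t\ge2$, let $j(i)$ and $V(i)$ be the level and group of $i$ after stage $t-1$. Put
$$Y_t=\mathbf 1\Big[\sum_ih_{j(i)}^2\le C'H\Big]\sum_ih_{j(i)}^2\log\big(1+W(i,V(i))\big),$$
where $W$ uses block $t$ and level $j(i)$. The hashes of block $t$ are independent of the previous state, so $\mathbb EY_t\le C'H$. Hence $\sum_tY_t\lesssim TH$, except with probability $0.01$. On $\mathcal E'$ all the indicators equal one.

Both sums in (5) are now $O((\log K+T)H)$. The total failure probability is at most $0.05$. ∎

### F. Proof of Theorem 3

Let $D=2\lfloor\frac12\log_2k\rfloor$ and $q=\lfloor c_0m\rfloor$, where $c_0\le1/2$ is a small absolute constant. If $q<320$, the theorem is trivial for small enough $c$. We therefore assume $q\ge320$. By taking $c_0$ small, we may also assume that $D$ exceeds any required constant.

Let $Q=\{-1,1\}^D$, with uniform measure $\mu$. For $A\subseteq Q$, let $p_A(u)$ be the probability of reaching $A$ from $u$ by flipping each coordinate independently with probability $1/q$.

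The hypercontractive inequality [16, Chapter 9] states that $\|\mathsf T_\eta F\|_2\le\|F\|_{1+\eta^2}$ for the noise operator $\mathsf T_\eta$ with $0\le\eta\le1$. Taking $F=\mathbf 1_A$ and $\eta=1-2/q$ gives
$$\mathbb E_{u\sim\mu}\,p_A(u)^2\le\mu(A)^{1+1/q}.\tag{7}$$

Fix $\alpha,\theta\in(0,1)$, to be specified below. For a partition $\mathcal P$ of $Q$ and a set $V\subseteq Q$, define
$$\Phi(\mathcal P,V)=\max_{\mathcal A}\sum_{A\in\mathcal A}\sum_{u\in V}\big(p_A(u)-\theta\big)_+.$$
The maximum runs over families of disjoint sets, each a union of cells of $\mathcal P$ and of measure at most $\alpha$. This quantity measures how well merged cells can identify the points of $V$ from their noisy copies. It cannot increase when $\mathcal P$ is coarsened.

**Lemma 4.** *Let $V'$ contain each element of $V$ independently with probability $1/2$. Then*
$$2\,\mathbb E\,\Phi(\mathcal P,V')\le\Phi(\mathcal P,V)+3\sqrt{\theta D\,|\mathcal P|\,|V|}.$$

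The proof is in Section VI-G.

*Proof of Theorem 3.*

**Step 1: the data.** There is one instance for each $(u,\omega)\in Q\times[q]^D$, so $n=(2q)^D\le k^{\log_2(2+m)}$. Its first block $x$ is obtained from $u$ by flipping the coordinates where $\omega$ equals 1.

Give each $u$ an independent uniform string $g(u)\in\{0,1\}^{D/2}$. Stages $2,\dots,T$ reveal these bits in consecutive batches of size at most
$$w=\Big\lceil\frac D{2(T-1)}\Big\rceil\le\frac DT+1.$$
The new feature is $\sqrt{2nD}$ times the integer encoded by the batch, or zero if the batch is empty.

Clustering by $u$ uses $2^D\le k$ clusters, so
$$\mathrm{OPT}\le4nD/q.\tag{8}$$
We fix the algorithm's random bits. We will show that $\operatorname{cost}(\hat\pi)\ge nD/80$ with probability at least $9/10$ over $g$.

**Step 2: classes and cells.** Put $N=2^{D/2}$. The *class* of a string $\gamma$ is $g^{-1}(\gamma)$. Call $u$ *isolated* if no other member of its class is within Hamming distance $D/10$.

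A Hamming ball of this radius has at most $2^{0.47D}$ points. So $u$ fails to be isolated with probability at most $2^{-0.03D}$. By Chernoff's and Markov's inequalities, the following event $\mathcal G$ has probability at least $0.98$: every class has between 1 and $2N$ members, and at least 99% of the points of $Q$ are isolated.

Fix $\gamma$. For $0\le i\le D/2$, let $V_i$ be the set of $u$ whose first $i$ bits agree with $\gamma$. Put $N_i=\mathbb E|V_i|=2^{D-i}$.

Consider the last stage at which at most $i$ bits have been revealed. Apply the algorithm's maps up to that stage to a first block $x\in Q$, with the later features given by $\gamma$. The resulting label defines a partition $\mathcal P_i$ of $Q$. It depends only on the first $i$ bits of the strings $g(u)$. Moreover, $\mathcal P_{i+1}$ is a coarsening of $\mathcal P_i$.

Put $L=100D\,2^{w}K/2^D$. Call $\gamma$ *thin* if $|\mathcal P_i|\le LN_i$ for all $i<D/2$.

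We claim that, on $\mathcal G$, either $\operatorname{cost}(\hat\pi)\ge nD$ or at least 99% of the strings are thin. On $\mathcal G$, every pair $(x,\gamma)$ occurs in the data. Suppose that a label at some stage is shared by two different revealed prefixes. Extend both by the same suffix. The two resulting instances stay together and differ by at least $\sqrt{2nD}$ in one feature. Their cluster costs at least $nD$.

Otherwise, different prefixes use disjoint sets of labels at every stage. At the stage defining $\mathcal P_i$, at least $i-w$ bits have been revealed. The average of $|\mathcal P_i|$ over $\gamma$ is therefore at most $K2^{w-i}=LN_i/(100D)$. Markov's inequality and a union bound over $i$ prove the claim.

**Step 3: the potential stays small.** Set
$$\alpha=100/N,\qquad\theta=10^{-8}/(D^3L).$$
For the fixed string $\gamma$, define
$$\Psi_i=\mathbf 1\big[|\mathcal P_l|\le LN_l\text{ for all }l<i\big]\,\frac{\Phi(\mathcal P_i,V_i)}{N_i}.$$
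Since $(v-\theta)_+\le v^2/(4\theta)$, inequality (7) gives
$$\Psi_0\le\frac{\alpha^{1/q}}{4\theta}\le10^{10}D^3L\,2^{-D/(2q)}\le10^{-4}.$$
The last step holds for small $c_0$, because
$$\log_2(10^{14}D^3L)\lesssim D/T+\log(K/k)+\log D\lesssim D/m.$$

Given the first $i$ bits of all strings, $V_{i+1}$ is a random half of $V_i$. Lemma 4 and monotonicity under coarsening give
$$\mathbb E\Psi_{i+1}\le\mathbb E\Psi_i+3\,\mathbb E\sqrt{\theta DL|V_i|/N_i}\le\mathbb E\Psi_i+3\sqrt{\theta DL}.$$
Summing over the $D/2$ steps yields $\mathbb E\Psi_{D/2}\le3\cdot10^{-4}$. With probability at least $0.97$, the average of $\Psi_{D/2}$ over $\gamma$ is therefore at most $0.01$.

Assume this event and $\mathcal G$. By Step 2, we may also assume that at least 99% of the strings are thin.

**Step 4: the cost is large.** For an instance $(u,\omega)$, let $z$ be the first block of the mean of its output cluster. Within a class, $z$ is a function of $x$ that is constant on the cells of $\mathcal P_{D/2}$. Call the instance *recovered* if $\|z-u\|^2<D/10$.

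For an isolated $u$, let $A_u$ be the set of first blocks $x$ for which its instances are recovered. Two isolated points of one class are at Euclidean distance greater than $2\sqrt{D/10}$. Within a class, the sets $A_u$ are therefore disjoint unions of cells. At most $N/100$ of them have measure above $\alpha$, and the others form an admissible family in the definition of $\Phi$. For a thin class, this gives
$$\sum_{u\text{ isolated}}p_{A_u}(u)\le N/100+N\Psi_{D/2}+2N\theta.$$

Sum over the thin classes and divide by $|Q|=N^2$. The other classes contain at most 2% of $Q$, and the non-isolated points make up at most 1%. The fraction of recovered instances is thus at most $0.05+2\theta<1/2$.

It follows that the sum of $\|z-u\|^2$ over all instances is at least $nD/20$. The sum of $\|x-u\|^2$ equals $4nD/q$. Since $\|z-x\|^2\ge\frac12\|z-u\|^2-\|x-u\|^2$,
$$\operatorname{cost}(\hat\pi)\ge\frac{nD}{40}-\frac{4nD}q\ge\frac{nD}{80}.$$

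By (8), the cost is at least $(q/320)\,\mathrm{OPT}$ with probability at least $9/10$ over $g$. This holds for every choice of the algorithm's random bits. Averaging gives one fixed $g$ for which it holds with probability at least $9/10$ over those bits. ∎

### G. Proof of Lemma 4

We use the contraction principle with an offset [17]. Let $A$ range over a finite set, let $\beta(A)$ and $v_u(A)$ be real numbers, and let $\psi$ be 1-Lipschitz. For independent uniform signs $\varepsilon_u$,
$$\mathbb E\max_A\Big[\beta(A)+\sum_u\varepsilon_u\psi(v_u(A))\Big]\le\mathbb E\max_A\Big[\beta(A)+\sum_u\varepsilon_uv_u(A)\Big].\tag{9}$$

Let $\mathcal S$ be the set of cells of $\mathcal P$ with measure at most $\alpha$. In the definition of $\Phi$, we may require $\mathcal A$ to cover all cells of $\mathcal S$. Indeed, adding an unused cell cannot decrease the sum.

For $E\in\mathcal S$, put $\lambda_E(u)=\min\{p_E(u),\theta\}$. For a union $A$ of such cells, put $\lambda_A=\sum_{E\subseteq A}\lambda_E$. Then
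$$(p_A-\theta)_+=(\lambda_A-\theta)_+ +\sum_{E\subseteq A}(p_E-\theta)_+.\tag{10}$$
This is immediate if no cell has $p_E>\theta$. Otherwise $\lambda_A\ge\theta$, and both sides equal $p_A-\theta$.

Let $\Phi^\circ(V)$ be the maximum over covering families with $\lambda_A$ in place of $p_A$. By (10),
$$\Phi(\mathcal P,V)=\Phi^\circ(V)+\sum_{u\in V}\sum_{E\in\mathcal S}(p_E(u)-\theta)_+.$$
The second term halves in expectation when $V$ is replaced by $V'$. For the first term, write $\mathbf 1[u\in V']=(1+\varepsilon_u)/2$. Then
$$2\Phi^\circ(V')\le\Phi^\circ(V)+\max_{\mathcal A}\sum_{A\in\mathcal A}\sum_{u\in V}\varepsilon_u(\lambda_A(u)-\theta)_+.\tag{11}$$

Put $s_E^2=\sum_{u\in V}\lambda_E(u)^2$, and define
$$R=\max_A\Big[\sum_{u\in V}\varepsilon_u(\lambda_A(u)-\theta)_+-2\sqrt D\sum_{E\subseteq A}s_E\Big].$$
Here $A$ ranges over all unions of cells of $\mathcal S$, including the empty union, so $R\ge0$. A family has at most $2^D$ nonempty members. The maximum in (11) is therefore at most $2\sqrt D\sum_Es_E+2^DR$.

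By (9) and Hoeffding's inequality,
$$\mathbb ER\le\sum_{E\in\mathcal S}\mathbb E\Big(\sum_{u\in V}\varepsilon_u\lambda_E(u)-2\sqrt D\,s_E\Big)_+\le e^{-2D}\sum_Es_E.$$
So the expected maximum in (11) is at most $3\sqrt D\sum_Es_E$.

Finally, $\sum_E\lambda_E(u)^2\le\theta\sum_Ep_E(u)\le\theta$ for every $u$. The Cauchy–Schwarz inequality gives $\sum_Es_E\le\sqrt{\theta|\mathcal P||V|}$, which proves the lemma. ∎
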